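\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ub}{\mathcal{U}}
\newcommand{\vb}{\mathcal{V}}
\newcommand{\UU}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mer}{\mathcal{E}}
\newcommand{\ris}{\mathcal{R}}
\newcommand{\eq}{\triangleq}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Error of metamodel-based Sobol' indices\\ via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' indices of an expensive model are often computed from a metamodel.
Panin proved a sharp bound for the resulting error in terms of the relative
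$L^2$ error of the metamodel. We give a simpler proof of this theorem. It rests
on one observation: a suitably weighted difference of two standard deviations is
a $1$-Lipschitz functional that vanishes at the metamodel. The argument needs no
correlation or angle between the two functions, no optimal rescaling and no
distinction of cases. It also covers constant metamodels, gives a slightly
sharper bound for individual indices, and applies unchanged to Shapley effects
with dependent inputs.

\medskip
\noindent\textbf{MSC subject classifications:} Primary 62J10; secondary 26D15.

\noindent\textbf{Keywords:} Global sensitivity analysis, Sobol' indices,
metamodel error.
\end{abstract}

\section{Introduction}

A computational model usually has many inputs, and only some of them matter.
\emph{Sobol' indices} \cite{Sobol93} make this precise by assigning a share of
the output variance to each group of inputs. When the model $f$ is costly to
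run, it is common to fit a \emph{metamodel} $\hat f$ and to report the indices
of $\hat f$ in place of those of $f$. One then needs to know how far apart the
two sets of indices can be.

\subsubsection*{Known bounds and their proofs}

Janon, Nodet and Prieur \cite{Janon14} assess this discrepancy numerically,
starting from pointwise bounds on $|f-\hat f|$. Panin \cite[Theorem~1]{Panin21}
obtained a sharp inequality in closed form that needs only the $L^2$ error. This
is the main theorem of \cite{Panin21}: the quality control method, the risk
bounds and the convergence rates of that paper are all derived from it. Aufiero
and Janson \cite{Aufiero22} use it as a benchmark for a different construction
of confidence intervals.

The proof in \cite{Panin21} has nine steps. It centers and normalizes $f$,
replaces $\hat f$ by its best affine rescaling, treats uncorrelated functions
separately, and then compares a trigonometric expression with the distance
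between the modified functions.

Close relatives of the inequality are known in other fields. Wootters
\cite{Wootters81} showed that the statistical distance between the outcome
distributions of a quantum measurement on two pure states is at most the angle
between the states; a short account is in \cite{Cohen09}. Rastegin
\cite[Lemma~4]{Rastegin01} bounds the change in the probability of one outcome
by the sine of this angle. Sine bounds for Rayleigh quotients are due to Knyazev
and Argentati \cite{Knyazev06} and to Zhu, Argentati and Knyazev
\cite[Section~3.2]{Zhu13}. All these arguments go through the angle between two
vectors. In Section~\ref{sec: main} we write out the shortest proof of Panin's
theorem that we can assemble from them, so that the reader can compare.

\subsubsection*{Contribution}

We prove the theorem of \cite{Panin21} at full strength without introducing this
angle. The central estimate is the single line \eqref{eq: key}, which uses the
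triangle inequality and the Cauchy--Schwarz inequality in $\R^2$. Two elements
come from \cite{Panin21}: the division of the partial variances into two groups,
and the factorization of the index error as a difference of squares. Our
contribution is the passage from the first to the second.

Section~\ref{sec: indices} fixes the notation. Section~\ref{sec: risk} states
the theorem and its consequences and compares the proofs.
Appendix~\ref{sec: proofs} contains the proofs, none of which uses a result of
\cite{Panin21}.

\section{Sobol' indices}
\label{sec: indices}

\subsection{Sobol--Hoeffding decomposition}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product probability measure on
$\XX=\XX_1\times\dots\times\XX_d$. We write $\|h\|_\mu$, $\E_\mu[h]$ and
$\V_\mu[h]$ for the norm, mean and variance of a real function
$h\in L^2(\XX,\mu)$. The letters $\ub,\vb$ denote subsets of $\{1,\dots,d\}$.

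Let $\E_i$ be integration over the variable $x_i$. The operators
$\E_1,\dots,\E_d$ are commuting orthogonal projections. Expanding
$I=\prod_i\big(\E_i+(I-\E_i)\big)$ gives the Sobol--Hoeffding decomposition
\cite{Hoeffding48,Sobol93}
\[
h=\sum_{\ub}h_\ub,
\qquad
h_\ub\eq\prod_{i\in\ub}(I-\E_i)\prod_{i\notin\ub}\E_i\,h .
\]
Each $h_\ub$ depends linearly on $h$. If $i\in\ub\setminus\vb$, then $h_\ub$ lies
in the kernel of $\E_i$, while $h_\vb$ and the constants lie in its range.
Distinct terms are therefore uncorrelated, and
$\V_\mu[h]=\sum_\ub\V_\mu[h_\ub]$.

\begin{definition}
\label{def: indices}
Let $\V_\mu[f]>0$. The Sobol' index of $\ub$ is
$S_\ub\eq\V_\mu[f_\ub]/\V_\mu[f]$. The general index of a family $\UU$ of subsets
of $\{1,\dots,d\}$ is $G\eq\sum_{\ub\in\UU}S_\ub\in[0,1]$.
\end{definition}

The family $\UU=\{\ub\}$ gives $S_\ub$, and the family
$\UU=\{\vb\colon\vb\cap\ub\neq\varnothing\}$ gives the \emph{total-effect index}
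$T_\ub$. A statement about $G$ thus covers both types.

\subsection{Indices of a metamodel}

A metamodel is any function $\hat f\in L^2(\XX,\mu)$. Its indices are denoted by
$\hat S_\ub$, $\hat T_\ub$ and $\hat G$, and its \emph{relative error} is
\[
\mer\eq\frac{\|f-\hat f\|_\mu}{\V_\mu^{1/2}[f]} .
\]
If $\hat f$ is constant, Definition~\ref{def: indices} does not apply. We then
allow its indices to be arbitrary numbers in $[0,1]$, subject to
$\sum_\ub\hat S_\ub=1$. This includes the value $2^{-d}$ used in \cite{Panin21}.

\section{Error and risk of the estimated indices}
\label{sec: risk}

We first treat a fixed metamodel and then a random one. Throughout,
$f\in L^2(\XX,\mu)$ and $\V_\mu[f]>0$.

\subsection{Error bounds}

\subsubsection{Main relationships}
\label{sec: main}

\begin{theorem}[Panin]
\label{th: main}
Let $\hat f\in L^2(\XX,\mu)$, and let $G$ and $\hat G$ be the general indices of
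$f$ and $\hat f$ for the same family $\UU$. Then
\begin{equation}
\label{eq: main}
\big|G-\hat G\big|
\leq
\Big\{\sqrt{G(1-\hat G)}+\sqrt{\hat G(1-G)}\Big\}\cdot\mer
\leq
\mer .
\end{equation}
In particular, \eqref{eq: main} holds for every Sobol' index and every
total-effect index, and
\[
\max_\ub\big|S_\ub-\hat S_\ub\big|\leq\mer,
\qquad
\max_\ub\big|T_\ub-\hat T_\ub\big|\leq\mer .
\]
\end{theorem}

This is Theorem~1 of \cite{Panin21}, in the general form established in its
proof there, and without the hypothesis $\V_\mu[\hat f]>0$. From now on we write
\begin{equation}
\label{eq: pq}
p\eq\sqrt{G(1-\hat G)},
\qquad
q\eq\sqrt{\hat G(1-G)} .
\end{equation}
Since $G-\hat G=p^2-q^2$, the substance of the theorem is the inequality
\begin{equation}
\label{eq: core}
|p-q|\leq\mer .
\end{equation}
The same inequality gives bounds that involve only one of the two indices.

\begin{corollary}
\label{cor: one}
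In the setting of Theorem~\ref{th: main},
\begin{equation}
\label{eq: one}
\big|G-\hat G\big|
\leq
\min\Big(1,\;\mer+2\sqrt{G(1-G)},\;\mer+2\sqrt{\hat G(1-\hat G)}\Big)\cdot\mer .
\end{equation}
\end{corollary}

This slightly sharpens \cite[Corollary~1]{Panin21}, which has
$\min(\sqrt G,\sqrt{1-G})$ in place of $\sqrt{G(1-G)}$. We also recover
\cite[Corollary~2]{Panin21}.

\begin{corollary}
\label{cor: sum}
For every $\hat f\in L^2(\XX,\mu)$,
\[
\sum_\ub\big|S_\ub-\hat S_\ub\big|\leq2\,\mer,
\qquad
\sum_\ub\big(S_\ub-\hat S_\ub\big)^2\leq2\,\mer^2 .
\]
\end{corollary}

\textbf{Discussion.} The earlier route to \eqref{eq: core} can be condensed as
follows. Suppose that $\hat f$ is not constant, and let $\rho$ be the correlation
of $f$ and $\hat f$.
\begin{enumerate}
\item[(i)] Solve a least squares problem to pass from distance to correlation:
\[
\mer^2\geq\min_{k,c\in\R}\frac{\|f-k\hat f-c\|_\mu^2}{\V_\mu[f]}=1-\rho^2 .
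\]
\item[(ii)] Split the covariance between $\UU$ and its complement, and apply the
Cauchy--Schwarz inequality to each part, as in \cite{Wootters81,Panin21}:
\begin{equation}
\label{eq: t}
|\rho|\leq t\eq\sqrt{G\hat G}+\sqrt{(1-G)(1-\hat G)} .
\end{equation}
\item[(iii)] Pass back from correlation to distance by verifying
$1-t^2=(p-q)^2$, by expansion or by trigonometry.
\end{enumerate}
Steps (ii) and (iii) may be exchanged for the triangle inequality for angles, in
the manner of \cite{Rastegin01} and \cite[Remark~3.10]{Zhu13}. That inequality
needs its own proof, which in \cite{Rastegin01} is again a computation of
type~(ii).

Our proof works with distances throughout, so neither conversion (i) nor (iii)
occurs. Let $a(h)$ and $b(h)$ be the standard deviations of the parts of $h$
inside and outside $\UU$, and consider
\[
h\longmapsto\sqrt{1-\hat G}\;a(h)-\sqrt{\hat G}\;b(h).
\]
This functional is $1$-Lipschitz, because $a$ and $b$ obey the triangle
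inequality and the squares of the weights add up to one. It is zero at $\hat f$
and equals $(p-q)\V_\mu^{1/2}[f]$ at $f$, which gives \eqref{eq: core}. It is
also zero at every $k\hat f+c$. This explains why there is no need to look for
the best $k$ and $c$, and why uncorrelated or constant metamodels need no special
treatment.

\subsubsection{Dependent inputs}

The proof uses only that $a$ and $b$ are seminorms whose squares add up to the
variance. Such pairs also exist when $\mu$ is not a product measure. For an
arbitrary probability measure $\mu$ on $\XX$, put
$C_\ub(h)\eq\V_\mu\big[\E_\mu(h\mid\xb_\ub)\big]$, where
$\xb_\ub=(x_i)_{i\in\ub}$. The \emph{closed index} of $\ub$, the
\emph{total-effect index} of $\ub$ and the \emph{Shapley effect}
\cite{Owen14,Song16} of the variable $x_i$ are, respectively,
\begin{equation}
\label{eq: dependent}
\frac{C_\ub(f)}{\V_\mu[f]},
\qquad
1-\frac{C_{\{1,\dots,d\}\setminus\ub}(f)}{\V_\mu[f]},
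\qquad
\frac1{d!}\sum_{\pi}
\frac{C_{\pi[i]\cup\{i\}}(f)-C_{\pi[i]}(f)}{\V_\mu[f]} .
\end{equation}
Here $\pi$ runs over the orderings of $\{1,\dots,d\}$, and $\pi[i]$ is the set of
elements that precede $i$ in $\pi$.

\begin{corollary}
\label{cor: dependent}
For any probability measure $\mu$ on $\XX$, the bounds \eqref{eq: main} and
\eqref{eq: one} hold when $G$ is one of the quantities \eqref{eq: dependent} and
$\hat G$ is the same quantity for $\hat f$.
\end{corollary}

\subsubsection{Tightness of error bounds}

The extremal pair of \cite[Theorem~2]{Panin21} has a natural description here:
its residual points along the weights of the functional. Let $\mu$ again be a
product measure. Take functions $\psi_1(x_1)$ and $\psi_2(x_2)$ with zero mean
and unit variance, the family $\UU=\{\{1\}\}$, and any $G,\hat G\in(0,1)$. The
functions
\[
u\eq\sqrt{\hat G}\,\psi_1+\sqrt{1-\hat G}\,\psi_2,
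\qquad
v\eq\sqrt{1-\hat G}\,\psi_1-\sqrt{\hat G}\,\psi_2
\]
are orthonormal. With $t>0$ as in \eqref{eq: t},
\[
f\eq\sqrt G\,\psi_1+\sqrt{1-G}\,\psi_2=t\,u+(p-q)\,v .
\]
The functions $f$ and $\hat f\eq t\,u$ have indices $G$ and $\hat G$, and
$\mer=|p-q|$. So the first inequality in \eqref{eq: main} is an equality for this
pair. Letting $\hat G\to G$ shows that the coefficient $2\sqrt{G(1-G)}$ in
\eqref{eq: one} cannot be lowered.

\subsection{Risk bounds}

Now let $\mu$ be a product measure and let $\hat f$ be a random element of
$L^2(\XX,\mu)$, for instance a metamodel fitted to noisy observations at random
design points. We write $\E$ for the expectation over this randomness.

\begin{theorem}
\label{th: risk}
Suppose that $\ris^2\eq\E\|f-\hat f\|_\mu^2/\V_\mu[f]$ is finite. Then, for every
general index,
\[
\E\big(G-\hat G\big)^2\leq\ris^2,
\qquad
\E\big|G-\hat G\big|\leq\ris\Big(\ris+2\sqrt{G(1-G)}\Big).
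\]
Moreover, $\E\sum_\ub\big(S_\ub-\hat S_\ub\big)^2\leq2\,\ris^2$.
\end{theorem}

This contains Theorem~4 and Corollary~3 of \cite{Panin21}.

\begin{remark}
The bounds of \cite{Panin21} for the projection and least squares estimators
combine the error bounds above with estimates of the regression error. We do not
reprove those regression estimates and claim no simplification of them.
\end{remark}

\section{Conclusion}

Panin's bound on the error of Sobol' indices expresses the Lipschitz continuity
of one explicit functional. This gives a proof in a few lines, with the sharp
constant, for all Sobol' and total-effect indices. The bounds for individual
indices, for sums of errors and for the risk follow directly, and independence of
the inputs is needed only to define the classical indices.

\appendix

\section{Proofs}
\label{sec: proofs}

\subsection{Proof of Theorem~\ref{th: main}}
\label{sec: proof main}

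1) For $h\in L^2(\XX,\mu)$, let $a(h)$ and $b(h)$ be the standard deviations of
$\sum_{\ub\in\UU}h_\ub$ and $\sum_{\ub\notin\UU}h_\ub$. These two sums are linear
in $h$ and uncorrelated. Hence $a$ and $b$ are seminorms, and
\[
a(h)^2+b(h)^2=\V_\mu[h]\leq\|h\|_\mu^2 .
\]
By definition, $a(f)^2=G\,\V_\mu[f]$ and $b(f)^2=(1-G)\,\V_\mu[f]$. The same
relations hold for $\hat f$ and $\hat G$; for a constant $\hat f$ they read
$0=0$.

\medskip
\noindent
2) Put $\varphi(h)\eq\sqrt{1-\hat G}\,a(h)-\sqrt{\hat G}\,b(h)$. Then
$\varphi(\hat f)=0$ and $\varphi(f)=(p-q)\,\V_\mu^{1/2}[f]$, with $p,q$ from
\eqref{eq: pq}. By the triangle inequality for $a$ and $b$, and then the
Cauchy--Schwarz inequality in $\R^2$,
\begin{equation}
\label{eq: key}
\big|\varphi(f)-\varphi(\hat f)\big|
\;\leq\;
\sqrt{1-\hat G}\;a(f-\hat f)+\sqrt{\hat G}\;b(f-\hat f)
\;\leq\;
\|f-\hat f\|_\mu .
\end{equation}
That is, $|p-q|\leq\mer$.

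\medskip
\noindent
3) Therefore $|G-\hat G|=|p^2-q^2|\leq(p+q)\,\mer$. By the inequality of
arithmetic and geometric means,
$p+q\leq\frac12(G+1-\hat G)+\frac12(\hat G+1-G)=1$.
\QEDA

\subsection{Proof of Corollary~\ref{cor: one}}
\label{sec: proof one}

By \eqref{eq: core}, $p+q=|p-q|+2\min(p,q)\leq\mer+2\min(p,q)$. The number
\[
\min(p,q)^2=\min(G,\hat G)\cdot\big(1-\max(G,\hat G)\big)
\]
is at most $G(1-G)$ and at most $\hat G(1-\hat G)$. Substitute these bounds into
\eqref{eq: main}.
\QEDA

\subsection{Proof of Corollary~\ref{cor: sum}}

Take $\UU=\{\ub\colon S_\ub>\hat S_\ub\}$, so that $G=\sum_{\ub\in\UU}S_\ub$, and
let $\hat G=\sum_{\ub\in\UU}\hat S_\ub$. The differences $S_\ub-\hat S_\ub$ add up
to zero. Hence Theorem~\ref{th: main} gives
\[
\sum_\ub\big|S_\ub-\hat S_\ub\big|=2\,(G-\hat G)\leq2\,\mer .
\]
By the same theorem each term of this sum is at most $\mer$, so the sum of their
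squares is at most $2\,\mer^2$.
\QEDA

\subsection{Proof of Corollary~\ref{cor: dependent}}

1) It suffices to find seminorms $a,b$ such that $a(h)^2+b(h)^2=\V_\mu[h]$ and
such that the index of a non-constant $h$ equals $a(h)^2/\V_\mu[h]$. Steps 2) and
3) of Section~\ref{sec: proof main}, and Section~\ref{sec: proof one}, then apply
word for word. Write $P_\ub h\eq\E_\mu(h\mid\xb_\ub)$. For $\ub\subseteq\vb$,
Pythagoras' theorem gives
\[
C_\vb(h)-C_\ub(h)=\|P_\vb h-P_\ub h\|_\mu^2 .
\]
Also $C_\varnothing(h)=0$ and $C_{\{1,\dots,d\}}(h)=\V_\mu[h]$.

\medskip
\noindent
2) For the closed index, take $a(h)=\|P_\ub h-\E_\mu[h]\|_\mu$ and
$b(h)=\|h-P_\ub h\|_\mu$. For the total-effect index, replace $\ub$ by its
complement and interchange $a$ and $b$.

\medskip
\noindent
3) For Shapley effects, define
\[
a_j(h)^2\eq\frac1{d!}\sum_\pi
\big\|P_{\pi[j]\cup\{j\}}h-P_{\pi[j]}h\big\|_\mu^2,
\qquad j=1,\dots,d .
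\]
For each $\pi$ the sum over $j$ telescopes by step 1), so
$\sum_j a_j(h)^2=\V_\mu[h]$. Take $a=a_i$ and
$b=\big(\sum_{j\neq i}a_j^2\big)^{1/2}$. Each is the norm of a linear image of
$h$ in a direct sum of copies of $L^2(\XX,\mu)$, and so is a seminorm.
\QEDA

\subsection{Proof of Theorem~\ref{th: risk}}

Theorem~\ref{th: main} and Corollaries~\ref{cor: one} and~\ref{cor: sum} hold for
every realization of $\hat f$, constant or not. Take expectations, and use
$\E\,\mer^2=\ris^2$ and $\E\,\mer\leq\ris$.
\QEDA

\end{document}
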